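# A Logarithmic Approximation for Soft k-means, in Batch and in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In soft clustering, a point belongs to the clusters according to a probability distribution, and a natural cost for the point is its expected squared distance to a center. Aggarwal and Krishnan studied this objective for fuzzy memberships with parameter $0<m<1$. They proved that optimal k-means centers approximate it within $k^{m/(1-m)}$.

We first determine the exact worst-case ratio of k-means centers for every $k$ and $m$. It is asymptotic to $m^m(1-m)^{1-m}k^m$. We then remove the polynomial factor altogether: for every fixed $m$, we give a deterministic polynomial-time $O(\log k)$-approximation with exactly $k$ centers, where $k$ and the dimension are part of the input. The same ratio is achieved in one pass, in both the cash register and the moving window models.

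## 1 Introduction

A hard clustering places each data point in one cluster. In the k-means problem, the point $x$ then pays its squared distance to the nearest of the centers $c_1,\dots,c_k$. A soft clustering gives $x$ a membership $u_i(x)$ in every cluster. The *soft k-means* problem of Aggarwal and Krishnan [1] asks for centers minimizing

$$\Phi=\sum_{x\in\mathcal X}\sum_{i=1}^k u_i(x)\,d(x,c_i)^2,\qquad u_i(x)=\frac{d(x,c_i)^{-2/m}}{\sum_j d(x,c_j)^{-2/m}},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^d$, $d(x,c)=\|x-c\|$ and $0<m<1$.

This potential differs from most clustering objectives in that *adding a center can increase it*. A large group of distant centers draws membership away from a nearby center, and the point pays for their distance. An algorithm must therefore control the harm that its centers do to other points, as well as the service that they provide.

We study the problem in batch and on streams. In the *cash register* model, the data set consists of all points that have arrived. In the *moving window* model, it consists of the last $L$ points.

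### 1.1 Our Contributions

The main theorem of [1] shows that optimal k-means centers are $k^{m/(1-m)}$-competitive for (1.1). With a constant-factor k-means algorithm [3], it gives an $O(k^{m/(1-m)})$-approximation. To our knowledge, this was the best polynomial-time guarantee for (1.1) with arbitrary $k$.

Our main result is a deterministic polynomial-time **$O(\log k)$-approximation** for every fixed $m$ (Theorem 5.1). It works in every metric space. Its analysis rests on a packing inequality: in any set of $k+g$ centers, at least $g/2$ are served by the remaining ones within a factor $O(\log k)$ of how an optimal solution serves them.

We also give the sharp form of the theorem of [1]. The worst-case ratio of k-means centers is an explicit number $\rho=\Theta(k^m)$ (Theorem 4.1). For $m=1/2$ it is $(1+\sqrt k)/2$, where the earlier bound is $k$. Even exact minimizers of the classical fuzzy c-means objective lose a factor $\Omega(k^m)$, already on the line (Theorem 4.2). So the logarithmic ratio cannot be obtained by returning a solution to either of those problems.

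Finally, we obtain the ratio $O(\log k)$ in both streaming models (Theorem 6.1), improving the ratio $O(k^{m/(1-m)}\log k)$ of [1].

We do not settle whether (1.1) has a polynomial-time constant-factor approximation.

## 2 Previous Work

For hard k-means, the seeding of Arthur and Vassilvitskii [4] is $O(\log k)$-competitive, and constant factors are achievable in polynomial time; see Ahmadian *et al.* [3]. Aggarwal and Krishnan [1] transfer such guarantees to (1.1) by comparing the hard and soft costs of each point. Section 4 makes their comparison exact.

The classical fuzzy c-means objective [5] uses the same memberships but weights the squared distances by $u_i(x)^{1+m}$. It is a different function from (1.1). It is at most the hard cost and never increases when a center is added, whereas (1.1) is at least the hard cost. Blömer, Brauer and Bujna gave approximation schemes for the classical objective with fixed $k$ [6], and constructed coresets for it through a comparison with k-means [7].

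Our algorithm follows the round-or-cut framework with one cost variable per point, which Chakrabarty, Negahbani and Sarkar [8] used for hard clustering with unrestricted centers. Closing centers by coloring a nearest-neighbor graph goes back to Charikar *et al.* [9]. We also use the energy function of Hopfield [12], the relaxation method for linear inequalities [2], and the Vitali covering argument. The new ingredients are Lemmas 5.1–5.3, which handle the lack of monotonicity.

The streaming algorithm combines known techniques. These are sensitivity sampling [13], bounding sensitivities by peeling [14], merge-and-reduce [11], and processing points in reverse order to handle windows, as in Woodruff, Zhong and Zhou [15].

## 3 Problem Definition and Known Results

### 3.1 Soft k-means

We treat $\mathcal X$ as a set of distinct points with positive integer multiplicities $w_x$, and put $n=\sum_x w_x$. We assume $k\ge2$. Let

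$$q=2/m,\qquad s=q-2>0.$$

For a finite multiset $C$, define

$$A(x,C)=\sum_{c\in C}d(x,c)^{-s},\qquad B(x,C)=\sum_{c\in C}d(x,c)^{-q}.$$

Both sums are infinite if $x\in C$. For nonempty $C$, the cost of $x$ is

$$\phi(x,C)=A(x,C)/B(x,C),$$

with $\phi(x,C)=0$ for $x\in C$. Thus $\Phi(C)=\sum_x w_x\phi(x,C)$. Let $\mathrm{OPT}$ be the infimum of $\Phi$ over multisets of $k$ centers. Allowing repeated centers does not change this infimum, since $\Phi$ is continuous. As $\phi$ is an average of squared distances, $\phi(x,C)\ge d(x,C)^2$.

We write $S-x$ for $S\setminus\{x\}$. Hidden constants depend only on $m$, unless stated otherwise. Running times count operations on real numbers, including powers.

### 3.2 k-means and fuzzy c-means

The k-means cost is $J_0(C)=\sum_xw_xd(x,C)^2$. For $\theta>0$, the fuzzy c-means cost with fuzzifier $1+\theta$ and optimal memberships is

$$J_\theta(C)=\sum_xw_x\Big(\sum_{c\in C}d(x,c)^{-2/\theta}\Big)^{-\theta}.$$

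For $k$ centers, $k^{-\theta}J_0\le J_\theta\le J_0$.

### 3.3 Farthest-first traversal

Given more than $k$ points, start with any one and repeatedly select a point farthest from those already selected [10]. Let $D$ be the distance at which point number $k+1$ is selected. Then the $k+1$ selected points are pairwise at least $D$ apart, and every point is within $D$ of one of the first $k$.

For any $k$ centers $C$, two selected points share a nearest center. Hence some selected point $z$ has $d(z,C)\ge D/2$.

## 4 The exact ratio of k-means centers for soft k-means

In this section we determine how much is lost by using hard centers. Let $\rho=\rho(k,m)>1$ be the unique solution of

$$(\rho-1)\rho^{1/m-1}=(k-1)\,m(1-m)^{1/m-1}.\tag{4.1}$$

Raising both sides to the power $m$ shows that

$$\rho-1\le m^m(1-m)^{1-m}(k-1)^m\le\rho.$$

**Theorem 4.1.** *For any $k$ centers $C$ and any point $x$,*

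$$d(x,C)^2\le\phi(x,C)\le\rho\,d(x,C)^2.\tag{4.2}$$

*Consequently, an $\alpha$-approximation for k-means is $\alpha\rho$-competitive for soft k-means. The supremum of $\Phi(C^*)/\mathrm{OPT}$, over Euclidean data sets with $\mathrm{OPT}>0$ and their optimal k-means centers $C^*$, is exactly $\rho$.*

*Proof.* Assume $x\notin C$, and scale the squared distances $D_i=d(x,c_i)^2$ so that the smallest is $D_1=1$. The function $D\mapsto(D-\rho)D^{-1/m}$ attains its maximum at $a=\rho/(1-m)$. By (4.1), that maximum is $(\rho-1)/(k-1)$. Therefore

$$A(x,C)-\rho B(x,C)=\sum_i(D_i-\rho)D_i^{-1/m}\le(1-\rho)+(\rho-1)=0,$$

with equality when $D_2=\dots=D_k=a$. This proves (4.2). The approximation claim follows from $J_0\le\Phi\le\rho J_0$.

For the lower bound, fix $k$ and $m$, let $W\to\infty$, and put $N=W^2$. Take the standard unit vectors $e_1,\dots,e_N$ with weight 1. Add the points $v_i=\sqrt{a-1}\,e_{N+i}$, $1\le i<k$, with weight $W$. Let $C^*$ consist of the $v_i$ and the centroid of $e_1,\dots,e_N$. Then $J_0(C^*)=N-1$.

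We claim that $C^*$ is the k-means optimum. Any $N'$ of the unit vectors assigned to one center cost at least $N'-1$, so every solution pays at least $N-k$ on them. An optimal solution therefore has a center within $\sqrt{k/W}$ of each $v_i$. For large $W$, these $k-1$ centers are distinct and have squared distance $a-o(1)>1$ from each of $e_1,\dots,e_N$.

If $N'$ unit vectors use the remaining center, the cost is at least $N'-1+(N-N')(a-o(1))$. This forces $N'=N$, and then the solution must be $C^*$.

By the equality case above, $\Phi(C^*)=(\rho-o(1))N$. Placing all centers at the origin costs $N+(k-1)(a-1)W=(1+o(1))N$. □

A loss of the same order occurs in one dimension, and it persists if k-means is replaced by fuzzy c-means.

**Theorem 4.2.** *For every $k\ge3$ and $\theta\ge0$, there is a data set on the line on which every minimizer $C$ of $J_\theta$ has $\Phi(C)\ge\Omega(k^m)\,\mathrm{OPT}>0$.*

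*Proof.* Fix $k,m,\theta$ and let $W\to\infty$. Put $R=4k^{1/q}$ and $\delta=\sqrt{2/W}$. Place weight 1 at each of $0$ and $1$. Place weight $W$ at $R+\delta$ and at each site $R+i\sqrt\delta$, $0\le i\le k-3$. There are $k+1$ distinct points, so $\mathrm{OPT}>0$. Centers at $0$, $1$, $R+\delta/2$ and the sites with $i\ge1$ give $\mathrm{OPT}\le1+o(1)$.

Centers at $1/2$ and at all the heavy points give $J_\theta\le1/2$. So a minimizer $C$ has a center within $k^{\theta/2}\delta$ of every heavy point. In particular, it has a center in each of the $k-2$ disjoint intervals of radius $\sqrt\delta/3$ around the sites.

If the interval around $R$ held only one center, the points $R$ and $R+\delta$ would contribute at least $(1-o(1))W\delta^2/2>1/2$ to $J_\theta$. Hence at least $k-1$ centers lie within $o(1)$ of $R$.

It follows that some $x\in\{0,1\}$ has $d(x,C)\ge1/2$. For this point,

$$\phi(x,C)\ge\frac{(k-1)(2R)^{-s}}{2^q+k(R/2)^{-q}}=\Omega(k^{1-s/q})=\Omega(k^m).\qquad\square$$

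## 5 A logarithmic approximation for soft k-means

In this section we work with the soft potential directly. Only the triangle inequality is used, and the competing centers may lie anywhere in the ambient metric space.

**Theorem 5.1.** *For every fixed $0<m<1$, a deterministic algorithm finds a multiset $C$ of $k$ data points with*

$$\Phi(C)\le O(\log k)\cdot\mathrm{OPT}.$$

*The hidden constant is $2^{O(1/m)}$. The algorithm uses $n^{O(1/m)}$ operations and distance evaluations, and stores $O(|\mathcal X|)$ numbers besides its input and output.*

The proof takes up the remainder of the section. The algorithm maintains an estimate of the optimal cost of each point. It builds a set of centers that respects these estimates up to a logarithmic factor, and in which no center is redundant. If the set is too large, then either the surplus can be removed cheaply, or the packing inequality shows how to correct the estimates.

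For $r>0$, define the truncated sum

$$A_r(x,C)=\sum_{c\in C}\max\{r,d(x,c)\}^{-s}.$$

Clearly $A_r\le A$. Separating the centers within distance $r$ from the others gives

$$A(x,C)\le r^2B(x,C)+A_r(x,C).\tag{5.1}$$

### 5.1 Comparing two sets of centers

The first lemma turns a comparison of denominators at the points of a set into a comparison of numerators everywhere.

**Lemma 5.1.** *Let $T$ be a finite set and $C$ a finite multiset such that $B(j,C)>2^{q+1}B(j,T-j)$ for every $j\in T$. Then $|T|\le|C|$, and for every point $x$ and every $r>0$,*

$$A_r(x,T)\le r^{-s}+3^{q+1}A_r(x,C).$$

*Proof.* Repeatedly match a closest pair of unmatched elements of $T$ and $C$, until one side is exhausted. Let $\eta_j$ be the distance from $j\in T$ to its partner, with $\eta_j=\infty$ if it has none.

Suppose $d(j,c)<\eta_j$. The first step that matches either $j$ or $c$ uses a pair at distance at most $d(j,c)$. So it matches $c$ to some $j'\ne j$, and $d(j,j')\le2d(j,c)$. Different elements $c$ have different partners. Hence these elements contribute at most $2^qB(j,T-j)$ to $B(j,C)$, and the hypothesis gives

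$$\sum_{c:\,d(j,c)\ge\eta_j}d(j,c)^{-q}>2^qB(j,T-j).\tag{5.2}$$

In particular the sum is nonempty. Thus every $j$ is matched, and $|T|\le|C|$.

Put $\delta(y)=\max\{r,d(x,y)\}$. If $\eta_j\le2\delta(j)$, the partner $c$ of $j$ has $\delta(c)\le3\delta(j)$. All such $j$ together contribute at most $3^sA_r(x,C)$ to $A_r(x,T)$.

Let $T'$ be the rest of $T$, and assume that it is nonempty. Set aside a point $j_0\in T'$ minimizing $\delta$; it contributes at most $r^{-s}$. For $R\in\{2^l:l\in\mathbb Z\}$, let $n_R$ count the points $j\in T'-j_0$ with $R/2<\delta(j)\le R$.

Take any such $j$. Counting $j_0$, at least $n_R$ other points of $T$ lie within $2R$ of it, so $B(j,T-j)\ge n_R(2R)^{-q}$. Every $c$ appearing in (5.2) has $d(j,c)>2\delta(j)$. This implies $\delta(c)>\delta(j)>R/2$ and $\delta(c)\le\frac32d(j,c)$. Therefore

$$n_RR^{-q}\le(3/2)^q\sum_{c:\,\delta(c)>R/2}\delta(c)^{-q}.$$

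Since $\sum_{R<2\delta(c)}R^2\le\frac{16}3\delta(c)^2$, the contribution of $T'-j_0$ is at most

$$\sum_Rn_R(R/2)^{-s}=2^s\sum_RR^2\,n_RR^{-q}\le\tfrac43\,3^qA_r(x,C).$$

Adding the three contributions proves the lemma. □

### 5.2 A packing inequality

**Lemma 5.2.** *There is a constant $K_1$ such that the following holds with $\Lambda=K_1(1+\ln k)$. For every finite set $S$ with $|S|>k$ and every multiset $C$ of $k$ centers, at least $(|S|-k)/2$ points $x\in S$ satisfy*

$$\phi(x,S-x)\le\Lambda\,\phi(x,C).$$

*Proof.* Write $b_x=B(x,S-x)$, and split $S$ into

$$M=\{x\in S:B(x,C)>2^{q+1}b_x\},\qquad U=S\setminus M.$$

Lemma 5.1 applies with $T=M$, so $|U|\ge|S|-k$. No point of $U$ belongs to $C$.

For each $z\in U$, rank the centers from $1$ to $k$ by distance from $z$, breaking ties arbitrarily. Give the center $c$ the mass

$$\mu(c)=\sum_{z\in U}\frac1{\operatorname{rank}_z(c)}.$$

The total mass is $|U|H$, where $H=\sum_{i\le k}1/i\le1+\ln k$. Put $B_\mu(x)=\sum_c\mu(c)d(x,c)^{-q}$.

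*Step 1: every $x\in U$ satisfies*

$$\phi(x,S-x)\le O(1)\,\phi(x,C)\big(1+B_\mu(x)/b_x\big).\tag{5.3}$$

Let $r^2=\phi(x,C)$. We bound $A(x,S-x)$ in three parts.

First consider $M$. Since $d(x,C)\le r$, we have $r^{-s}\le A_r(x,C)$. Lemma 5.1 gives

$$A_r(x,M)\le(1+3^{q+1})A(x,C)=(1+3^{q+1})r^2B(x,C)=O(r^2b_x),$$

where the last step uses $x\in U$. By (5.1), $A(x,M)=O(r^2b_x)$.

Next, the points of $U-x$ within $2r$ of $x$ contribute at most $4r^2b_x$.

Finally, take $z\in U$ with $D=d(x,z)>2r$. Under the memberships of $x$ in $C$, the mean squared distance is $r^2$. By Markov's inequality, the centers within $D$ of $x$ account for at least half of $B(x,C)$.

Let $c$ be one of these centers. Every center that $z$ ranks no later than $c$ is within $2D$ of $z$, and so within $3D$ of $x$. Hence $\operatorname{rank}_z(c)\le(3D)^sA(x,C)$, and

$$\sum_c\frac{d(x,c)^{-q}}{\operatorname{rank}_z(c)}\ge\frac{B(x,C)}{2(3D)^sA(x,C)}=\frac{d(x,z)^{-s}}{2\cdot3^sr^2}.$$

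Summing over these $z$, their contribution is at most $2\cdot3^sr^2B_\mu(x)$. Adding the three parts and dividing by $b_x$ gives (5.3).

*Step 2: at least half of the points $x\in U$ satisfy $B_\mu(x)=O(Hb_x)$.*

Write $\operatorname{ball}(x,R)$ for the closed ball. Call $x\in U$ *crowded* if, for some $R>0$,

$$\mu(\operatorname{ball}(x,R))>2H\,|S\cap\operatorname{ball}(x,2R)|.$$

Fix one such $\operatorname{ball}(x,R)$ for every crowded point. Scan these balls by decreasing radius, and keep a ball if it is disjoint from those already kept. After their radii are doubled, the kept balls cover all crowded points. The kept balls have total mass at most $|U|H$, so at most $|U|/2$ points are crowded.

If $x\in U$ is not crowded, then

$$B_\mu(x)=q\int_{d(x,C)}^\infty\mu(\operatorname{ball}(x,R))R^{-q-1}\,dR\le2H\big(d(x,C)^{-q}+2^qb_x\big).$$

The first term accounts for $x$ itself, and the second for $S-x$. Since $d(x,C)^{-q}\le B(x,C)\le2^{q+1}b_x$, Step 2 follows. Together with (5.3), it proves the lemma. □

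### 5.3 Meeting thresholds without redundant centers

**Lemma 5.3.** *There is a constant $K_2$ with the following property. Given positive thresholds $(\tau_x)_{x\in\mathcal X}$ with $\max\tau/\min\tau\le2n$, we can find in $n^{O(1/m)}$ operations a nonempty set $S\subseteq\mathcal X$ such that*

*(a) $\phi(x,S)\le5\tau_x$ for all $x\in\mathcal X$;*

*(b) if $|S|\ge2$, then $\phi(x,S-x)\ge\tau_x/K_2$ for all $x\in S$.*

*Proof.* Let $r_x=\sqrt{\tau_x}$. Maintain integers $N_x$, initially 1, and write $\beta_x=N_xr_x^{-q}$. A round consists of the following steps.

1. Set $S=\emptyset$.
2. As long as it is possible, insert a point $x\notin S$ with $B(x,S)\le\beta_x/2$, or delete a point $x\in S$ with $B(x,S-x)\ge2\beta_x$.
3. If some $x\in\mathcal X$ has $A_{r_x}(x,S)>2N_xr_x^{-s}$, double that $N_x$ and begin a new round. Otherwise return $S$.

*Running time.* Since $A_r(x,S)\le nr^{-s}$, we always have $N_x\le n$. So there are at most $1+n\log_2n$ rounds. In Step 2, a move of $x$ increases

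$$\sum_{y\in S}\beta_y-\sum_{\{y,z\}\subseteq S,\ y\ne z}d(y,z)^{-q}$$

by at least $\beta_x/2$. This quantity starts at zero and never exceeds $n\max\beta$. Since $\max\beta/\min\beta\le n(2n)^{1/m}$, a round has at most $2n^2(2n)^{1/m}$ moves.

At the end of each round,

$$B(x,S)>\beta_x/2\quad(x\in\mathcal X),\qquad B(x,S-x)<2\beta_x\quad(x\in S).\tag{5.4}$$

In particular, $S$ is nonempty. From now on, $S$, $N_x$ and $\beta_x$ have their final values.

*Property (a).* For $x\in S$ the cost is zero. For $x\notin S$, (5.1), the stopping rule and (5.4) give

$$A(x,S)\le\tau_x\big(B(x,S)+2\beta_x\big)\le5\tau_xB(x,S).$$

*Property (b).* Put $h=\lceil2^{q+3}\rceil$, $K=1+3^{q+1}h$ and $K_2=4K$. Let $x\in S$. If $N_x<2K$, then (5.4) gives

$$\phi(x,S-x)\ge d(x,S-x)^2\ge(2N_x)^{-m}\tau_x\ge\tau_x/K_2.$$

Suppose instead that $N_x\ge2K$. Let $S'$ be the set that caused the last doubling of $N_x$, so that $A_{r_x}(x,S')>N_xr_x^{-s}$. The numbers $\beta_j$ never decrease. Applying (5.4) to that round and to the final round, we get

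$$B(j,S'-j)<2\beta_j<4B(j,S)\qquad(j\in S').$$

So Lemma 5.1 applies with $T=S'$ and with $C$ equal to $h$ copies of $S$. It yields

$$N_xr_x^{-s}<r_x^{-s}+3^{q+1}h\,A_{r_x}(x,S)\le K\big(r_x^{-s}+A(x,S-x)\big).$$

As $N_x\ge2K$, it follows that $A(x,S-x)\ge N_xr_x^{-s}/(2K)=\tau_x\beta_x/(2K)$. Dividing by $B(x,S-x)<2\beta_x$ proves (b). □

### 5.4 Reducing to k centers

**Lemma 5.4.** *Given a positive vector $t=(t_x)_{x\in\mathcal X}$ with $\max t/\min t\le2n$, we can find in $n^{O(1/m)}$ operations one of the following:*

*(i) a multiset $C$ of $k$ data points with $\Phi(C)\le O(\Lambda)\sum_xw_xt_x$;*

*(ii) a vector $a\ge0$ such that $a\cdot t\le1/2$, while $\sum_xa_x\phi(x,C^*)\ge1$ for every multiset $C^*$ of $k$ centers.*

*Proof.* Let $\gamma=4^q$. If each distance from a point to its centers changes by a factor in $[1/2,2]$, its cost changes by a factor of at most $2^{s+q}\le\gamma$.

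Apply Lemma 5.3 with $\tau_x=12\gamma K_2\Lambda t_x$. If $|S|\le k$, repeat each point of $S$ either $\lfloor k/|S|\rfloor$ or $\lceil k/|S|\rceil$ times to obtain $k$ centers. This at most doubles each cost, so (i) holds. Assume now that $g=|S|-k>0$.

*The vector $a$.* For $j\in S$, put

$$\ell_j=d(j,S-j),\qquad f_j=\phi(j,S-j),\qquad X_j=\{x\in\mathcal X:d(x,j)<\ell_j/4\}.$$

The sets $X_j$ are disjoint, and $j\in X_j$. Let $W_j$ be the total weight of $X_j$. Choose $y_j\in X_j$ minimizing $t$, and let $Y=\{y_j:j\in S\}$.

For $i\ne j$ and $x\in X_j$, both $d(y_j,y_i)$ and $d(x,i)$ are within a factor 2 of $d(j,i)$. Hence

$$\phi(y_j,Y-y_j)\ge f_j/\gamma,\qquad\phi(x,S-j)\le\gamma f_j\quad(x\in X_j).\tag{5.5}$$

Set $a_{y_j}=2\gamma\Lambda/(gf_j)$, and set $a_x=0$ outside $Y$. For any $k$ centers $C^*$, Lemma 5.2 applied to $Y$ gives at least $g/2$ indices $j$ with $\phi(y_j,C^*)\ge f_j/(\gamma\Lambda)$. So $\sum_xa_x\phi(x,C^*)\ge1$. If $a\cdot t\le1/2$, we return $a$.

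*The centers to remove.* Otherwise, the numbers

$$p_j=12\gamma\Lambda\,t_{y_j}/f_j$$

satisfy $\sum_jp_j=6g\,(a\cdot t)>3g$. Also $p_j\le1$, because $t_{y_j}\le t_j$ and Lemma 5.3(b) gives $f_j\ge12\gamma\Lambda t_j$.

We assign each $j\in S$ a backup $\pi(j)\in S-j$. Let every $j$ choose a nearest neighbor in $S-j$. For each $c\in S$, list the points that chose $c$ as $j_1,j_2,\dots$, by nondecreasing distance from $c$. Set $\pi(j_1)=c$, and $\pi(j_i)=j_{i-1}$ for $i>1$. Then $d(j,\pi(j))\le2\ell_j$, and each point is the backup of at most two others.

Every component of the graph with edges $\{j,\pi(j)\}$ has at most one cycle, so we can color it properly with three colors. Some color class $I$ has $\sum_{j\in I}p_j\ge g$, and thus $|I|\ge g$. Let $Q$ consist of the $g$ members of $I$ with the smallest values of $W_jf_j$. Since $0\le p_j\le1$,

$$\sum_{j\in Q}W_jf_j\le\sum_{j\in I}p_jW_jf_j\le12\gamma\Lambda\sum_xw_xt_x.\tag{5.6}$$

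Return $C=S\setminus Q$. It has $k$ points and contains $\pi(Q)$.

*The cost.* Fix $x\in\mathcal X\setminus C$. Put $S_x=S-j$ if $x\in X_j$ for some $j\in Q$, and $S_x=S$ otherwise. Every $i\in S_x\setminus C$ has $d(x,i)\ge\ell_i/4$, so $d(x,\pi(i))\le9d(x,i)$. Therefore

$$B(x,S_x)\le(1+2\cdot9^q)B(x,C).$$

Also $A(x,C)\le A(x,S_x)$, and so $\phi(x,C)\le(1+2\cdot9^q)\phi(x,S_x)$. Lemma 5.3(a), (5.5) and (5.6) now give

$$\Phi(C)\le(1+2\cdot9^q)\Big(5\sum_xw_x\tau_x+\gamma\sum_{j\in Q}W_jf_j\Big)=O(\Lambda)\sum_xw_xt_x.\qquad\square$$

### 5.5 Proof of Theorem 5.1

If $|\mathcal X|\le k$, place a center at every point. Otherwise, compute the number $D>0$ of Section 3.3. By (4.2),

$$D^2/4\le\mathrm{OPT}\le\rho nD^2.$$

For $V=D^2/4,\ D^2/2,\ D^2,\dots$, define

$$P_V=\Big\{t:\ t_x\ge V/n\text{ for all }x,\quad\sum_xw_xt_x\le2V\Big\},$$

and run the following procedure until it returns centers.

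1. Set $t_x=V/n$ for all $x$.
2. Repeat $n^2+1$ times:

   (a) Apply Lemma 5.4 to $t$. If it gives centers, return them.

   (b) Otherwise, replace $t$ by the Euclidean projection of $t+a/(2\|a\|_2^2)$ onto $P_V$.

All coordinates in $P_V$ lie in $[V/n,2V]$, so Lemma 5.4 applies. Any returned solution costs $O(\Lambda V)$. The projection involves lower bounds and one further linear constraint, and can be computed by sorting.

We claim that the procedure returns centers whenever $V>\mathrm{OPT}$. Choose $k$ centers $C^*$ with $\Phi(C^*)\le V$, and put $t_x^*=\phi(x,C^*)+V/n$. Then $t^*\in P_V$, and initially $\|t-t^*\|_2^2\le V^2$.

In Step 2(b) we have $a\cdot(t^*-t)\ge1/2$, so

$$\Big\|t+\frac a{2\|a\|_2^2}-t^*\Big\|_2^2\le\|t-t^*\|_2^2-\frac1{4\|a\|_2^2}.$$

Projection onto $P_V$ does not increase the distance to $t^*$. Moreover, $a\cdot t\le1/2$ and $t_x\ge V/n$ imply $\|a\|_2\le\|a\|_1\le n/(2V)$. Each update thus lowers the squared distance by at least $V^2/n^2$. So there are at most $n^2$ updates, which proves the claim.

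The algorithm therefore stops with $V\le2\,\mathrm{OPT}$, after $O(\log n)$ values of $V$. Its output costs $O(\Lambda)\,\mathrm{OPT}=O(\log k)\,\mathrm{OPT}$. Every constant above is $2^{O(q)}$, and every step stores a constant number of values per point. □

## 6 Streaming Soft k-means

We now run Theorem 5.1 on a weighted sample of the stream. Inequality (4.2) is used only to bound the size of the sample, so the factor $k^m$ enters the memory and not the ratio. The stream is fixed independently of the algorithm's random choices.

**Theorem 6.1.** *For fixed $m$, soft k-means has randomized one-pass $O(\log k)$-competitive algorithms, with polynomial update and query times, in the following models.*

*(a) In the cash register model, with a known bound $n$ on the stream length, the algorithm stores $O(k^{2+m}\log^6n)$ weighted points. It succeeds with probability $1-O(1/n)$.*

*(b) In the moving window model, with window length $L$ and nonzero distances in a known range $[1,\Delta]$, the algorithm stores $O(k^{2+m}\log(2\Delta)\log^6L)$ weighted points. At any given time it succeeds with probability $1-O(1/L)$.*

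*Proof.* For (b), start a fresh copy of the algorithm every $L$ arrivals and run it for $n=2L$ arrivals. Each window is then a suffix of the input seen by one of two live copies. In case (a), the word "suffix" below refers only to the entire sequence.

*Layers.* A *layer* of a nonempty sequence $Y$ is a nonempty subsequence $Z$ with the following property. For every $x\in Y\setminus Z$ and any $k$ centers $C$, some $z\in Z$ has $d(z,C)\ge d(x,C)/8$. In case (b), we also require that $z$ arrived after $x$. By (4.2), such a point satisfies

$$\phi(x,C)\le64\rho\,\phi(z,C).\tag{6.1}$$

In case (a), take the $k+1$ points of Section 3.3, or all of $Y$ if it is shorter. For $x\notin Z$, we have $d(x,C)\le D+\max_{z\in Z}d(z,C)\le3\max_{z\in Z}d(z,C)$. So $Z$ is a layer of size at most $\lambda=k+1$.

In case (b), consider each radius $R\in\{1/2,1,2,\dots,2^{\lceil\log_2\Delta\rceil}\}$. Scan $Y$ from newest to oldest. Select a point if it is more than $R$ from all points selected for this radius, and stop after $k+1$ selections. Let $Z$ be the union of the selections. Its size is at most $\lambda=O(k\log2\Delta)$.

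For $x\notin Z$ and each $R$, there are two possibilities. Either a later point of $Z$ is within $R$ of $x$, or $k+1$ later points of $Z$ are pairwise more than $R$ apart. In the second case $R<\Delta$, and one of those points is more than $R/2$ from $C$.

If $d(x,C)\ge1$, use the largest listed $R\le d(x,C)/2$. The two cases give $d(z,C)\ge d(x,C)/2$ and $d(z,C)>d(x,C)/8$, respectively. If $d(x,C)<1$, use $R=1/2$. The two cases then give a later copy of $x$ and a point with $d(z,C)>1/4$. So $Z$ is a layer.

*Reduction.* Let $P$ be a subsequence of the stream with weights at least 1. Group its points by $\lfloor\log_2w_x\rfloor$, and partition each group by repeatedly removing a layer. Keep each point of an $i$-th layer independently with probability $\min\{1,\Gamma/i\}$, and divide its weight by this probability. The parameter $\Gamma\ge1$ is chosen below.

Fix $C$ and a suffix of $P$, and let $F$ be the weighted cost of that suffix. Let $x$ be a point of the suffix in an $i$-th layer. Each earlier layer of its group contains a point of the suffix that satisfies (6.1) and has weight at least $w_x/2$. Counting $x$ as well,

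$$i\,w_x\phi(x,C)\le128\rho F.$$

Thus each random term of the sampled cost is at most $128\rho F/\Gamma$. The sampled cost has mean $F$. By the Chernoff bound, it lies in $[(1-\epsilon)F,(1+\epsilon)F]$ except with probability at most $2\exp(-\epsilon^2\Gamma/(384\rho))$.

*Merging.* A single point is its own summary. The summary of a longer dyadic block of the stream is obtained by reducing the union of the summaries of its two halves. We store only the summaries of the $O(\log n)$ maximal completed blocks.

Let $\mathcal F$ contain all $k$-tuples of stream points. For each interval of the stream, add one solution costing at most twice the optimum on that interval. This family is fixed in advance and has at most $n^k+n^2$ members.

Take $\epsilon=1/(2\log_2n)$ and $\Gamma=\Theta(\rho k\log^3n)$, with a sufficiently large constant. Apply the Chernoff bound to each reduction, conditionally on its input, and take a union bound over reductions, suffixes and members of $\mathcal F$. Each point passes through at most $\log_2n$ reductions. So with probability $1-O(1/n)$, at all times the summaries preserve the cost of every $C\in\mathcal F$ on every suffix within a factor 2.

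*Queries.* Restrict the summaries to the required suffix, merge coincident points, and round the weights up to integers. Rounding changes costs by a factor of at most 2. Now apply Theorem 5.1. Its output consists of stream points, so it belongs to $\mathcal F$. Comparing it with the near-optimal member of $\mathcal F$ for this suffix proves the ratio $O(\log k)$.

*Memory and time.* The expected total weight of a summary is at most $n$. By Markov's inequality, all summaries have weight at most $n^4$, except with probability $O(1/n)$. The queries then take polynomial time, and each reduction has $O(\log n)$ groups.

A group keeps at most $\lambda\sum_{i\le n}\Gamma/i$ points in expectation. By another Chernoff bound, all summaries have size $O(\lambda\Gamma\log^2n)$, except with probability $O(1/n)$. The total storage is $O(\lambda\Gamma\log^3n)=O(\lambda k^{1+m}\log^6n)$, and a copy that would exceed this bound reports failure. Substituting the two values of $\lambda$ completes the proof. □
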